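\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title[Stability of Subjective Equilibria]{Stability of Subjective Equilibria in Linear Quadratic Games: Nonlinear Strategies and a Sharp Moment Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the infinite-horizon discounted linear-quadratic game of Arslan and Y\"uksel, whose players treat common environment variables as exogenous. We ask when some subjective equilibrium (SEBEU) is stable, that is, keeps the closed loop bounded in probability. We assume time-invariant data, iid zero-mean disturbances, a density for the noise in the environment variables, detectability, and no characteristic roots on the unit circle. Only equilibria with finite discounted second moments are considered. An explicit number $\rho\in[1,\infty]$ decides the question. If $\rho=1$, an SEBEU with bounded second moments exists. If $\rho=\infty$, no SEBEU is stable. If $1<\rho<\infty$, an SEBEU with bounded $p$-th moments exists if and only if $p<\log(\beta\rho^2)/\log(\beta\rho)$, where $\beta$ is the largest discount factor. In this last case, with Gaussian primitives, every affine SEBEU explodes almost surely, yet a nonlinear SEBEU in pure strategies coincides forever with a stable linear system with probability as close to one as desired. This case occurs on an open set of scalar games, for any number of players.
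\end{abstract}
\maketitle

\section{Introduction}

In this paper, we study the long-run behavior of a discrete-time game in which each player steers a linear system of his own and pays a discounted quadratic cost. The players meet only through a vector of environment variables, such as prices, which depends linearly on everybody's states and decisions. A player sees his own state and the past environment variables, and he optimizes as if nobody could affect the latter. When the distribution he assigns to them is the one that actually results, the strategies form a \textit{subjective equilibrium under beliefs of exogenous uncertainty (SEBEU)}. This notion is due to Arslan and Y\"uksel \cite{AY23}, who treat the linear-quadratic case in \cite{AY24}.

For the infinite horizon, \cite{AY24} constructs an SEBEU that is affine in a state estimate. The construction assumes that the mean dynamics have a unique solution and that the resulting environment variables have bounded second moments. The second hypothesis is a real restriction, because no player is trying to stabilize the interconnection, and weak coupling is offered as a sufficient condition for it. It is also observed in \cite{AY24} that, with Gaussian primitives, a linear equilibrium is available whenever an equilibrium exists.

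We determine how far the moment hypothesis can be weakened, and we find that linearity does not survive the weakening. Passing from second moments to first moments gains nothing. Below the first moment, there are games in which all linear equilibria explode and a nonlinear one does not. In that equilibrium, the players follow a stabilizing feedback law which is not itself an equilibrium. Their forecasts are nevertheless exactly right, because they allow for large excursions whose probabilities decay geometrically in time. Almost surely, only finitely many excursions occur.

The conditions defining an SEBEU form a linear rational expectations model. The theory of such models decides the existence of solutions with non-explosive expectations by counting roots \cite{BK80}, or by a subspace condition on the forecast errors \cite{Sims}; see also \cite{LS03,AlS}. Our case $\rho=1$ is this classical case, and our parametrization by forecast revisions follows \cite{Sims,LS03}. We borrow two further ideas from economics. One is the collapsing bubble of \cite{Bl79,BW82}. Its tail exponent is shown to be below one in \cite{LuxS}, and in \cite{MS01} for the vector case. The other is the ``peso problem'' \cite{Kr80}, in which a rare event makes correct forecasts look biased.

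The closest work that we know is \cite{GJM}, where stationary nonlinear solutions without finite moments are found alongside the stationary linear solution of a rational expectations model; see also \cite{ABL} on temporarily unstable paths. Our question concerns models with \textit{no} stable linear solution. There, the unstable modes are excited by physical disturbances, and they cannot simply be reset to zero as a bubble can, since forecasts may be revised only in certain directions. In control theory, stabilization by zero-mean noise goes back at least to \cite{ACW}, and finite-cost Nash equilibria that fail to stabilize a discounted game are studied in \cite{CBZ}. To our knowledge, neither the criterion nor the exponents below appear in the literature.

{\bf Contributions.}
We work under Assumptions~\ref{as:noise} and \ref{as:roots} (time-invariant data, iid zero-mean disturbances, a density for the environment noise, stabilizability and detectability, no roots on the unit circle), and with equilibria having finite discounted second moments. We define a number $\rho$ through a stabilizability condition on the perfect-foresight dynamics, and prove the following.
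\begin{itemize}
\item[(i)] A stable SEBEU exists if and only if $\rho<\infty$. With Gaussian primitives, a stable affine SEBEU exists if and only if $\rho=1$.
\item[(ii)] If $1<\rho<\infty$, bounded $p$-th moments are attainable exactly for $p<p^*:=\log(\beta\rho^2)/\log(\beta\rho)$. The lower bound covers all measurable pure strategies.
\item[(iii)] If $1<\rho<\infty$, an SEBEU can merge with a mean-square bounded closed loop at any geometric rate $\theta>\beta\rho^2$, and at no rate $\theta\le\beta\rho^2$.
\item[(iv)] If the roots are simple and in general position, one root more than is needed for existence yields a stable SEBEU, however many of the roots are unstable.
\end{itemize}
The case $1<\rho<\infty$ requires multiple perfect-foresight paths, so it lies outside the uniqueness hypothesis of \cite{AY24}. Section~\ref{se:ex} shows that it occurs robustly, and that every $p^*\in(0,1)$ arises.

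{\bf Notation.} Time runs over $\mathbb{N}_0=\{0,1,\dots\}$. A prime denotes transposition, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the induced norm, and $|x|_Q^2:=x'Qx$. A matrix is stable if its spectral radius is below one. Equalities between random variables hold almost surely. The letters $c,C$ without superscripts denote positive constants that do not depend on time and may change between lines.

\section{Subjective equilibrium under beliefs of exogenous uncertainty}
\subsection{Model and definitions}

We use the time-invariant model of \cite[Section 3.2]{AY24}. There are $N$ decision makers DM$^1,\dots,$DM$^N$, and
\begin{align}
x_{t+1}^i &= A^ix_t^i+B^iu_t^i+C^iy_t+w_t^i, \qquad i=1,\dots,N, \label{eq:xi}\\
x_{t+1}^0 &= A^0x_t^0+\textstyle\sum_{i}(B^{1,i}u_t^i+B^{2,i}x_t^i)+w_t^0, \label{eq:x0}\\
y_t &= Dx_t^0+\textstyle\sum_{i}(E^{1,i}u_t^i+E^{2,i}x_t^i)+\xi_t. \label{eq:y}
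\end{align}
All variables are finite-dimensional, and the environment state $x^0_t$ may be absent. We write $X_t:=(x_t^i)_{i=0}^N\in\mathbb{R}^n$, $W_t:=(w_t^i)_{i=0}^N$, $u_t:=(u_t^i)_{i=1}^N$, $Y_{t-1}:=(y_0,\dots,y_{t-1})$, and $\sigma_t:=(X_t,u_t,y_t)$.

A pure strategy $s^i$ gives $u_t^i$ as a Borel function of $x_0^i,\dots,x_t^i$, $u_0^i,\dots,u_{t-1}^i$, and $Y_{t-1}$. The cost of DM$^i$ is
\begin{equation}
E\sum_{t\ge0}(\beta^i)^t\Big(|x_t^i|_{Q^i}^2+|u_t^i|_{R^i}^2+2y_t'(K^iu_t^i+L^ix_t^i)\Big), \label{eq:cost}
\end{equation}
where $Q^i,R^i\succ0$ and $\beta^i\in(0,1)$. We put $\beta:=\max_i\beta^i$.

\begin{assum}\label{as:noise}
$\mbox{}$
\begin{itemize}
\item[(i)] Each pair $(A^i,B^i)$, $i\ge1$, is stabilizable.
\item[(ii)] $X_0,W_0,W_1,\dots,\xi_0,\xi_1,\dots$ are independent and square integrable. Each of $(W_t)$ and $(\xi_t)$ is iid with zero mean.
\item[(iii)] $\xi_0$ has a density with respect to Lebesgue measure.
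\end{itemize}
\end{assum}

\begin{defn}[\cite{AY23,AY24}]
Let $\zeta_s$ be the law of $(y_t)$ under a joint pure strategy $s$. Then $s$ is an \textit{SEBEU} if each $s^i$ minimizes (\ref{eq:cost}) subject to (\ref{eq:xi}) when $(y_t)$ is replaced by a process with law $\zeta_s$ that is independent of $(x_0^i,w_0^i,w_1^i,\dots)$.
\end{defn}

\begin{defn}
A joint strategy is \textit{admissible} if $\sum_t\beta^tE|\sigma_t|^2<\infty$. It is \textit{stable} if $\lim_{a\to\infty}\sup_tP[|\sigma_t|>a]=0$. For $p>0$, it is \textit{$p$-stable} if $\sup_tE|\sigma_t|^p<\infty$.
\end{defn}

Admissibility makes every term of (\ref{eq:cost}) absolutely summable. By Markov's inequality, a $p$-stable strategy is stable.

\section{Stability in linear quadratic systems}

We first reduce the equilibrium conditions to a finite-dimensional recursion. We then prove the lower bounds and construct equilibria that match them.

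\subsection{Equilibrium forecasts}

Omit the superscript $i$ for the moment, so that $\beta$ stands for $\beta^i$. Let $M\succ0$ solve
$$M=Q+\beta A'MA-\beta^2A'MBS^{-1}B'MA, \qquad S:=R+\beta B'MB,$$
and let $F:=-\beta S^{-1}B'MA$. Under Assumption~\ref{as:noise}(i), $M$ exists and $\sqrt{\beta}(A+BF)$ is stable \cite{Bert}. Define
\begin{align*}
\Lambda&:=\beta(A+BF)', & \Gamma&:=(KF+L)'+\Lambda MC,\\
G&:=-S^{-1}(K'+\beta B'MC), & H&:=-\beta S^{-1}B',
\end{align*}
and, for a sequence $(y_t)$,
\begin{equation}
h_t:=\sum_{k\ge0}\Lambda^k\Gamma y_{t+k}, \qquad g_t:=Gy_t+Hh_{t+1}. \label{eq:hg}
\end{equation}
The spectral radius of $\Lambda$ is below $\sqrt\beta$. Hence $(h_t)$ and $(g_t)$ have finite discounted second moments whenever $(y_t)$ does.

The next lemma is proved in the Appendix. A response of this form is derived in \cite{AY24} for bounded second moments, but we must allow them to grow.

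\begin{lem}\label{lem:br}
Let Assumption~\ref{as:noise} hold, and let DM$^i$ face an independent exogenous process $(y_t)$ with $\sum_t(\beta^i)^tE|y_t|^2<\infty$. His strategy is optimal if and only if $u_t^i=F^ix_t^i+E[g_t^i|Y_{t-1}]$ for all $t$.
\end{lem}

From now on $\beta=\max_i\beta^i$ again. We stack $v_t^i:=u_t^i-F^ix_t^i$, $h_t^i$, $g_t^i$ into vectors $v_t,h_t,g_t$. Then (\ref{eq:hg}) holds with stacked matrices $G,\Gamma$ and block diagonal matrices $H,\Lambda$. The system (\ref{eq:xi})--(\ref{eq:y}) becomes
\begin{equation}
X_{t+1}=\mathcal{A}X_t+\mathcal{B}v_t+\mathcal{C}y_t+W_t, \qquad y_t=\mathcal{D}X_t+\mathcal{E}v_t+\xi_t \label{eq:sys}
\end{equation}
for constant matrices $\mathcal{A},\dots,\mathcal{E}$. Removing the noise and the conditional expectations gives the \textit{perfect-foresight equations}
\begin{equation}
\begin{aligned}
X_{t+1}&=\mathcal{A}X_t+\mathcal{B}v_t+\mathcal{C}y_t, & y_t&=\mathcal{D}X_t+\mathcal{E}v_t,\\
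v_t&=Gy_t+Hh_{t+1}, & h_t&=\Gamma y_t+\Lambda h_{t+1}.
\end{aligned} \label{eq:pf}
\end{equation}
These have the form $\mathcal{J}_1z_{t+1}=\mathcal{J}_0z_t$, with $z=(X,v,y,h)$ and square matrices $\mathcal{J}_0,\mathcal{J}_1$. We write $\pi_X,\pi_v,\pi_y$ for the coordinate maps of $z$, and we call the zeros of $\det(\lambda\mathcal{J}_1-\mathcal{J}_0)$ the \textit{roots} of the game.

\begin{assum}\label{as:roots}
$(\mathcal{A},\mathcal{D})$ is detectable, and no root lies on the unit circle.
\end{assum}

Detectability is automatic if $A^0$ and all $A^i+B^iF^i$ are stable. The second condition makes the determinant a nonzero polynomial. By the Weierstrass canonical form \cite[Chapter XII]{Gant}, the solutions of (\ref{eq:pf}) on $\mathbb{N}_0$ are then the sequences $(\Phi^tz)$, where $z$ ranges over a subspace and $\Phi$ is a linear map of that subspace whose eigenvalues are the roots.

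Let $\mathbb{V}$ be the real spectral subspace of $\Phi$ for the roots with $|\lambda|<\beta^{-1/2}$, and let $d:=\dim\mathbb{V}$. Thus $\mathbb{V}$ parametrizes the solutions with $\sum_t\beta^t|z_t|^2<\infty$. Along such a solution $\Lambda^th_t\to0$, so $h_t$ is given by (\ref{eq:hg}). For $1\le r<\beta^{-1/2}$, let $\mathbb{V}_r$ be the spectral subspace for $|\lambda|\le r$, and put
$$\mathbb{K}_r:=\mathbb{V}_r\cap\ker\pi_X,\qquad \mathbb{W}_r:=\sum_{k\ge0}\Phi^k\mathbb{K}_r,\qquad \mathbb{U}_r:=\mathbb{V}_1+\mathbb{W}_r.$$
The elements of $\mathbb{K}_r$ are the revisions of a forecast that leave the current state unchanged. The subspace $\mathbb{U}_r$ consists of the forecasts that such revisions can steer to zero asymptotically.

We next describe the information of the DMs. Let
$$\tilde X_0:=X_0,\qquad \tilde X_{t+1}:=\mathcal{A}\tilde X_t+W_t,\qquad \eta_t:=\mathcal{D}\tilde X_t+\xi_t,$$
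and let $\mathcal{F}_t$ be generated by $\eta_0,\dots,\eta_{t-1}$. Put $\mu:=E[X_0]$ and
$$e_t:=\tilde X_t-E[\tilde X_t|\mathcal{F}_t],\qquad \delta_t:=E[\mathcal{A}e_t+\mathcal{C}(\mathcal{D}e_t+\xi_t)+W_t\,|\,\mathcal{F}_{t+1}].$$
None of these depends on the strategies, and $E[\delta_t|\mathcal{F}_t]=0$. By detectability, some linear observer of $\tilde X_t$ has bounded mean-square error, and the conditional mean does at least as well. Hence $(e_t)$ and $(\delta_t)$ have bounded second moments.

Suppose that each $v_t$ is a Borel function of $Y_{t-1}$. Then $\chi_t:=X_t-\tilde X_t$ satisfies
\begin{equation}
\chi_0=0,\qquad \chi_{t+1}=\mathcal{A}\chi_t+\mathcal{B}v_t+\mathcal{C}y_t,\qquad y_t=\eta_t+\mathcal{D}\chi_t+\mathcal{E}v_t. \label{eq:chi}
\end{equation}
By induction, $Y_{t-1}$ generates $\mathcal{F}_t$ and $\chi_t$ is $\mathcal{F}_t$-measurable. If the $v_t$ are integrable, it follows that
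\begin{equation}
X_t-E[X_t|\mathcal{F}_t]=e_t,\qquad E[X_{t+1}|\mathcal{F}_{t+1}]-E[X_{t+1}|\mathcal{F}_t]=\delta_t. \label{eq:rev}
\end{equation}
Conversely, every $(\mathcal{F}_t)$-adapted process $(v_t)$ is implemented by a joint pure strategy, since each DM can recover $\eta_t$ recursively from (\ref{eq:chi}).

\begin{defn}\label{def:rho}
Let $\mathbb{X}$ be the smallest subspace of $\mathbb{R}^n$ that contains $\mu$ and almost surely contains every $\delta_t$. The \textit{stabilization radius} of the game is
$$\rho:=\min\{r\in[1,\beta^{-1/2}):\ \mathbb{X}\subset\pi_X\mathbb{U}_r\},$$
with $\rho:=\infty$ if there is no such $r$. For $1<\rho<\infty$, we put
$$p^*:=\frac{\log(\beta\rho^2)}{\log(\beta\rho)}\in(0,1).$$
\end{defn}

The minimum is attained, because $\mathbb{U}_r$ changes only at the moduli of the roots.

A \textit{plan} is an adapted, square integrable, $\mathbb{V}$-valued process $(z_t)$ with
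\begin{equation}
\pi_Xz_0=\mu,\qquad \pi_X(z_{t+1}-\Phi z_t)=\delta_t. \label{eq:plan}
\end{equation}
It induces the joint strategy $v_t=\pi_vz_t$. Under this strategy,
\begin{equation}
X_t=\pi_Xz_t+e_t,\qquad y_t=\pi_yz_t+\mathcal{D}e_t+\xi_t. \label{eq:out}
\end{equation}
Indeed, suppose that $E[X_t|\mathcal{F}_t]=\pi_Xz_t$, as is true for $t=0$. Then (\ref{eq:sys})--(\ref{eq:pf}) give $E[y_t|\mathcal{F}_t]=\pi_yz_t$ and $E[X_{t+1}|\mathcal{F}_t]=\pi_X\Phi z_t$. By (\ref{eq:rev})--(\ref{eq:plan}), $E[X_{t+1}|\mathcal{F}_{t+1}]=\pi_Xz_{t+1}$, which completes the induction. In particular, $\sigma_t$ is a fixed linear function of $(z_t,e_t,\xi_t)$.

\begin{prop}\label{pr:rep}
Let Assumptions~\ref{as:noise} and \ref{as:roots} hold. A plan with
\begin{equation}
E[z_{t+1}|\mathcal{F}_t]=\Phi z_t \ \ \text{for all } t,\qquad \sum_t\beta^tE|z_t|^2<\infty \label{eq:eqplan}
\end{equation}
induces an admissible SEBEU. Conversely, the process $(\sigma_t)$ of every admissible SEBEU is induced by such a plan.
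\end{prop}

\begin{proof}
Let a plan satisfy (\ref{eq:eqplan}). It induces an admissible strategy by (\ref{eq:out}), and $E[y_{t+k}|\mathcal{F}_t]=\pi_y\Phi^kz_t$. Since $(\Phi^kz_t)_k$ solves (\ref{eq:pf}) and obeys (\ref{eq:hg}), we get $E[g_t|Y_{t-1}]=\pi_vz_t=v_t$. By Lemma~\ref{lem:br}, the strategy is an SEBEU.

Conversely, let $s$ be an admissible SEBEU, and let $\omega:=(x_0^i,w_0^i,\dots,w_{t-1}^i)$. The variable $v_t^i$ is the same Borel function of $(\omega,Y_{t-1})$ in the actual system and in the subjective model of DM$^i$. By Lemma~\ref{lem:br}, this function equals $E[g_t^i|Y_{t-1}]$ almost everywhere for the product of the laws of $\omega$ and $Y_{t-1}$.

In the actual system, given $X_0$ and $(W_k)$, each $y_k$ is $\xi_k$ plus a function of $Y_{k-1}$. By Assumption~\ref{as:noise}(iii), $Y_{t-1}$ has a conditional density given $\omega$. The joint law of $(\omega,Y_{t-1})$ is therefore absolutely continuous with respect to the product of its marginals. Thus $v_t=E[g_t|Y_{t-1}]$ in the actual system too, and (\ref{eq:chi})--(\ref{eq:rev}) apply.

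Put $z_t:=E[(X_t,v_t,y_t,h_t)|\mathcal{F}_t]$. For fixed $t$, the sequence $E[z_{t+k}|\mathcal{F}_t]$, $k\ge0$, solves (\ref{eq:pf}). By Jensen's inequality, its discounted sum of squares is almost surely finite. Hence $z_t\in\mathbb{V}$ and (\ref{eq:eqplan}) holds. Finally, (\ref{eq:plan}) follows from (\ref{eq:rev}), and $\pi_vz_t=v_t$.
\end{proof}

\subsection{Lower bounds}

Fix an admissible SEBEU and its plan $(z_t)$. Let $r$ be the least number in $[1,\beta^{-1/2})$ such that $z_t\in\mathbb{V}_r$ for all $t$. Let
$$m_t:=\max_{0\le k<d}|y_{t+k}|.$$
Admissibility gives
\begin{equation}
E[m_t^2]=o(\beta^{-t}). \label{eq:m2}
\end{equation}
We show that a stable equilibrium must use a root of modulus at least $\rho$, and that using such a root forces the first moments to grow.

\begin{lem}\label{lem:r}
Let Assumptions~\ref{as:noise} and \ref{as:roots} hold.
\begin{itemize}
\item[(i)] If $r=1$, or if the SEBEU is stable, then $\rho\le r$.
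\item[(ii)] If $r>1$, then $\liminf_{t}r^{-t}E[m_t]>0$.
\end{itemize}
\end{lem}

\begin{proof}
(i) If $r=1$, then (\ref{eq:plan}) gives $\mathbb{X}\subset\pi_X\mathbb{V}_1$. Now let the SEBEU be stable. The map $\bar\Phi$ induced by $\Phi$ on $\mathbb{V}_r/\mathbb{U}_r$ has all its eigenvalues outside the closed unit disc. Since $\mathbb{K}_r\subset\mathbb{U}_r$, the quotient map has the form $T\pi_X$, where $T$ is linear on $\pi_X\mathbb{V}_r$ and has kernel $\pi_X\mathbb{U}_r$. By (\ref{eq:plan}),
$$Z_t:=\bar\Phi^{-t}T\pi_Xz_t=T\mu+\sum_{k<t}\bar\Phi^{-k-1}T\delta_k.$$
The right side is a martingale bounded in $L^2$. On the other hand, $\pi_Xz_t=X_t-e_t$ is bounded in probability and $\bar\Phi^{-t}\to0$, so $Z_t\to0$ in probability. The martingale therefore has $L^2$ limit zero and vanishes identically. Hence $T\mu=0$ and $T\delta_k=0$ for all $k$, that is, $\mathbb{X}\subset\pi_X\mathbb{U}_r$.

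(ii) For $z\in\mathbb{V}$, let $Oz:=(\pi_y\Phi^kz)_{0\le k<d}$. If $Oz=0$, then $y$ vanishes along the whole path $(\Phi^kz)$, by the Cayley--Hamilton theorem. Then $h$ and $v$ vanish too, so $X_{k+1}=\mathcal{A}X_k$ and $\mathcal{D}X_k=0$. Detectability gives $X_k\to0$. Thus $\ker O\subset\mathbb{V}_1$.

Let $\Pi$ be the spectral projection of $\Phi$ for the roots of modulus $r$. It vanishes on $\ker O$, so $|\Pi z|\le C|Oz|$. By the minimality of $r$, there is a time $t_0$ with $P[\Pi z_{t_0}\ne0]>0$. For $t\ge t_0$, (\ref{eq:out})--(\ref{eq:eqplan}) give
$$|\Phi^{t-t_0}\Pi z_{t_0}|\le C|O\Phi^{t-t_0}z_{t_0}|\le C\,E[m_t|\mathcal{F}_{t_0}].$$
If $\Pi z\ne0$, the component of $\Phi^k\Pi z$ in some generalized eigenspace is $\lambda^k$ times a nonzero vector polynomial in $k$, where $|\lambda|=r$. Hence $\liminf_kr^{-k}|\Phi^k\Pi z|>0$. Fatou's lemma completes the proof.
\end{proof}

\begin{thm}\label{thm:low}
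Let Assumptions~\ref{as:noise} and \ref{as:roots} hold, and let $\rho>1$. Then every admissible SEBEU has $\sup_tE|y_t|=\infty$. If an admissible SEBEU is stable, then $\rho<\infty$ and the following hold.
\begin{itemize}
\item[(i)] $\sup_tE|y_t|^{p^*}=\infty$.
\item[(ii)] For every process $(y_t^\circ)$ on the same probability space with bounded second moments,
$$\lim_{t\to\infty}(\beta\rho^2)^{-t}\,P[y_k\ne y_k^\circ \text{ for some } k\ge t]=\infty.$$
\end{itemize}
\end{thm}

\begin{proof}
Lemma~\ref{lem:r}(i) gives $r>1$, so $E[m_t]\to\infty$ by Lemma~\ref{lem:r}(ii). For a stable SEBEU, the lemma also gives $\rho\le r<\infty$ and
\begin{equation}
E[m_t]\ge c\rho^t\quad\text{for all large } t. \label{eq:m1}
\end{equation}
The number $p=p^*$ solves $\beta^{-(1-p)/(2-p)}=\rho$. If $\sup_tE|y_t|^p$ were finite, H\"older's inequality and (\ref{eq:m2}) would give
$$E[m_t]\le (E[m_t^p])^{\frac{1}{2-p}}(E[m_t^2])^{\frac{1-p}{2-p}}=o(\rho^t),$$
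contradicting (\ref{eq:m1}). This proves (i).

Let $P_t$ be the probability in (ii). Splitting according to its event and using the Cauchy--Schwarz inequality, we get $E[m_t]\le C+(P_tE[m_t^2])^{1/2}$. Now (ii) follows from (\ref{eq:m2}) and (\ref{eq:m1}).
\end{proof}

\subsection{Construction of stable equilibria}\label{ss:con}

Suppose that $\rho<\infty$, and write $\mathbb{K},\mathbb{W},\mathbb{U}$ for $\mathbb{K}_\rho,\mathbb{W}_\rho,\mathbb{U}_\rho$. Choose a linear map $\Xi:\mathbb{X}\to\mathbb{U}$ such that $\pi_X\Xi$ is the identity. We consider the plan
\begin{equation}
z_0^\circ=\Xi\mu,\qquad z_{t+1}^\circ=(\Phi+\Theta)z_t^\circ+\Xi\delta_t, \label{eq:nom}
\end{equation}
where $\Theta:\mathbb{U}\to\mathbb{K}$ is linear. If $\rho=1$, then $\mathbb{U}=\mathbb{V}_1$ and we take $\Theta=0$. The plan then has bounded second moments and satisfies (\ref{eq:eqplan}), so it induces a $2$-stable admissible SEBEU.

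If $\rho>1$, then $\ell:=\dim\mathbb{W}\ge1$. By the definition of $\mathbb{W}$, the map $\Phi$ on $\mathbb{W}$ is controllable with inputs in $\mathbb{K}$. The pole assignment theorem \cite{Won} gives a linear map $\Theta:\mathbb{W}\to\mathbb{K}$ with
\begin{equation}
(\Phi+\Theta)^\ell=0\quad\text{on }\mathbb{W}. \label{eq:dead}
\end{equation}
Extend $\Theta$ to a linear map from $\mathbb{U}$ to $\mathbb{K}$. On $\mathbb{U}/\mathbb{W}$, the maps $\Phi+\Theta$ and $\Phi$ agree, and they are stable because $\mathbb{U}=\mathbb{V}_1+\mathbb{W}$. Hence $\Phi+\Theta$ is stable on $\mathbb{U}$, and (\ref{eq:nom}) is a $\mathbb{U}$-valued plan with bounded second moments.

By Theorem~\ref{thm:low}, no plan with bounded second moments induces an SEBEU when $\rho>1$. The next theorem shows that a $\mathbb{U}$-valued one can be turned into an SEBEU by changing it on an event of small probability.

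\begin{thm}\label{thm:con}
Let Assumptions~\ref{as:noise} and \ref{as:roots} hold, and let $1<\rho<\infty$. Let $(z_t^\circ)$ be any $\mathbb{U}_\rho$-valued plan with bounded second moments, for example (\ref{eq:nom}), and let $(\sigma_t^\circ)$ be the process it induces. For every $\epsilon>0$ and $\theta\in(\beta\rho^2,1)$, there is an admissible SEBEU in pure strategies with
\begin{equation}
P[\sigma_k\ne\sigma_k^\circ\text{ for some }k\ge t]\le\epsilon\theta^t,\qquad t\in\mathbb{N}_0. \label{eq:merge}
\end{equation}
If $0<p<p^*$, then $\theta=\beta^{p/(2-p)}$ is allowed, and the resulting SEBEU is $p$-stable.
\end{thm}

\begin{proof}
\textit{Step 1: common randomness.} The noise $\xi_t$ has a density and is independent of $(\tilde X_t,\eta_0,\dots,\eta_{t-1})$. The conditional distribution function of the first coordinate of $\eta_t$ given $\mathcal{F}_t$ is therefore continuous. Evaluating it at that coordinate gives an $\mathcal{F}_{t+1}$-measurable variable $U_t$ that is uniform on $[0,1]$ and independent of $\mathcal{F}_t$.

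\textit{Step 2: zero-mean revisions that remove an excursion.} Choose $\theta_1$ and $r_1>\rho$ with $\beta r_1^2<\theta_1<\theta$. Divide time into consecutive blocks of length $\tau\ge\ell$, and put $q:=\theta_1^\tau$. Call a time $t$ \textit{active} if it is among the first $\ell$ times of its block and $U_k>q$ at all earlier times $k$ of that block. Define random maps $J_t:\mathbb{W}\to\mathbb{K}$ by
$$J_t:=\begin{cases}\big(1-q^{-1}\mathbf{1}\{U_t\le q\}\big)\Theta & \text{if $t$ is active},\\ 0&\text{otherwise.}\end{cases}$$
Being active is an event in $\mathcal{F}_t$, so $E[J_t|\mathcal{F}_t]=0$.

Let $\Psi$ be the ordered product of the maps $\Phi+J_t$ over one block. These products are iid across blocks. If the first $\ell$ variables $U_t$ of the block all exceed $q$, then $\Psi=0$ by (\ref{eq:dead}). Otherwise, which has probability at most $\ell q$,
$$\Psi=\Phi^{\tau-j-1}\big(\Phi+(1-q^{-1})\Theta\big)(\Phi+\Theta)^j\quad\text{for some }j<\ell.$$
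The spectral radius of $\Phi$ on $\mathbb{W}$ is at most $\rho<r_1$. Hence $\|\Psi\|\le Cr_1^\tau/q$, with $C$ independent of $\tau$, and
$$P[\Psi\ne0]\le\ell\theta_1^\tau,\qquad \beta^\tau E\|\Psi\|^2\le\ell C^2(\beta r_1^2/\theta_1)^\tau.$$
Fix $\tau$ so large that the first bound is at most $\theta^\tau$ and the second is at most $\gamma^\tau$ for some $\gamma\in(\beta,1)$.

For $t>k$, let $\Psi_{t,k}:=(\Phi+J_{t-1})\cdots(\Phi+J_{k+1})$, with $\Psi_{k+1,k}:=I$. This product contains some complete blocks, which are independent of each other and of $\mathcal{F}_{k+1}$. It contains at most $2\tau$ other factors, each with a deterministic bound on its norm. Therefore
\begin{equation}
E\big[\|\Psi_{t,k}\|^2\,\big|\,\mathcal{F}_{k+1}\big]\le C(\gamma/\beta)^{t-k},\qquad P[\Psi_{t,k}\ne0\,|\,\mathcal{F}_{k+1}]\le C\theta^{t-k}. \label{eq:Psi}
\end{equation}

\textit{Step 3: rare excursions that remove the forecast bias.} The bias of the given plan is $\alpha_t:=E[z_{t+1}^\circ|\mathcal{F}_t]-\Phi z_t^\circ$. It has bounded second moments. It lies in $\mathbb{K}$, since $\alpha_t\in\mathbb{U}$ and $\pi_X\alpha_t=E[\delta_t|\mathcal{F}_t]=0$. For a parameter $a\in(0,1]$, let
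$$\kappa_t:=a\theta_1^t,\qquad b_t:=-\kappa_t^{-1}\mathbf{1}\{U_t\le\kappa_t\}\,\alpha_t.$$
Then $b_t$ is $\mathcal{F}_{t+1}$-measurable, $E[b_t|\mathcal{F}_t]=-\alpha_t$, and $E|b_t|^2\le C/\kappa_t$. Define
$$\tilde z_0:=0,\qquad \tilde z_{t+1}:=(\Phi+J_t)\tilde z_t+b_t,\qquad z_t:=z_t^\circ+\tilde z_t.$$
The process $\tilde z_t$ stays in $\mathbb{W}$, and $\tilde z_{t+1}-\Phi\tilde z_t\in\mathbb{K}$. Hence $(z_t)$ is a plan. Moreover,
$$E[z_{t+1}|\mathcal{F}_t]=(\Phi z_t^\circ+\alpha_t)+(\Phi\tilde z_t-\alpha_t)=\Phi z_t.$$

\textit{Step 4: estimates.} We have $\tilde z_t=\sum_{k<t}\Psi_{t,k}b_k$. By Minkowski's inequality and (\ref{eq:Psi}),
$$\big(\beta^tE|\tilde z_t|^2\big)^{1/2}\le Ca^{-1/2}\sum_{k<t}\gamma^{(t-k)/2}(\beta/\theta_1)^{k/2}.$$
The right side decays geometrically in $t$, because $\gamma<1$ and $\beta<\theta_1$. Thus (\ref{eq:eqplan}) holds, and $(z_t)$ induces an admissible SEBEU by Proposition~\ref{pr:rep}. Again by (\ref{eq:Psi}),
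$$P[\tilde z_t\ne0]\le\sum_{k<t}a\theta_1^k\,C\theta^{t-k}\le Ca\theta^t,$$
with $C$ independent of $a$. By (\ref{eq:out}), $\sigma_t=\sigma_t^\circ$ whenever $\tilde z_t=0$. Summing over the times from $t$ onward and taking $a$ small gives (\ref{eq:merge}).

Finally, for $0<p<1$, the inequality $p<p^*$ is equivalent to $\beta\rho^2<\beta^{p/(2-p)}$. With $\theta=\beta^{p/(2-p)}$, H\"older's inequality gives
$$E|\sigma_t-\sigma_t^\circ|^p\le P[\sigma_t\ne\sigma_t^\circ]^{1-p/2}\big(E|\sigma_t-\sigma_t^\circ|^2\big)^{p/2}\le C\theta^{t(1-p/2)}\beta^{-tp/2}=C.$$
Since $(\sigma_t^\circ)$ has bounded second moments, the SEBEU is $p$-stable.
\end{proof}

The bound (\ref{eq:merge}) forces stability. By Theorem~\ref{thm:low}(ii), it therefore fails for every admissible SEBEU when $\theta\le\beta\rho^2$. Combining the two theorems with the discussion of (\ref{eq:nom}) gives the classification.

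\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:noise} and \ref{as:roots} hold.
\begin{itemize}
\item[(i)] If $\rho=1$, there is a $2$-stable admissible SEBEU.
\item[(ii)] If $1<\rho<\infty$, there is a $p$-stable admissible SEBEU if and only if $p<\log(\beta\rho^2)/\log(\beta\rho)$.
\item[(iii)] If $\rho=\infty$, there is no stable admissible SEBEU.
\end{itemize}
\end{thm}

In case (ii), $\sigma_t=\sigma_t^\circ$ for all large $t$ almost surely, by (\ref{eq:merge}). Limits of time averages along the equilibrium path are thus those of a mean-square bounded system, even though $E|y_t|$ is unbounded.

\subsection{Gaussian case}

Suppose now that the primitive random variables are Gaussian. With $\Sigma_t:=\operatorname{cov}[e_t]$, the Kalman filter gives
$$\delta_t=\big(\mathcal{C}+\mathcal{A}\Sigma_t\mathcal{D}'(\mathcal{D}\Sigma_t\mathcal{D}'+\operatorname{cov}[\xi_0])^{-1}\big)(\mathcal{D}e_t+\xi_t).$$
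Thus $\mathbb{X}$ is spanned by $\mu$ and the ranges of these gain matrices. The plan (\ref{eq:nom}) is affine in $(\eta_t)$, so by (\ref{eq:chi}) it induces affine strategies. In the next result, an affine strategy may be time-varying and may use the whole history.

\begin{cor}\label{cor:gauss}
Let Assumptions~\ref{as:noise} and \ref{as:roots} hold with Gaussian primitives. If $\rho=1$, there is a $2$-stable admissible affine SEBEU. If $\rho>1$, every admissible affine SEBEU satisfies
$$\liminf_{t\to\infty}\frac1t\log\max_{0\le k<d}|y_{t+k}|>0\quad\text{almost surely},$$
and in particular is not stable.
\end{cor}

\begin{proof}
The first claim was shown above. For the second, we use the following bound. If $Z$ is a scalar Gaussian variable with $E|Z|=m>0$, then $P[|Z|\le a]\le4a/m$ for all $a>0$. To see this, we may assume $a\le m/4$. Either the standard deviation of $Z$ is at least $m/2$, or $|E[Z]|>m/2$. In both cases the density on $[-a,a]$ is at most $1/m$ (the probability is zero if $Z$ is constant).

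Under affine strategies, $(y_t)$ is a Gaussian process. By Lemma~\ref{lem:r}, $r>1$, and for large $t$ some coordinate of $(y_t,\dots,y_{t+d-1})$ has absolute first moment at least $cr^t$. Hence $P[m_t\le r^{t/2}]\le Cr^{-t/2}$, and the Borel--Cantelli lemma applies.
\end{proof}

\subsection{Case of simple roots}

Under a nondegeneracy condition, $\rho$ can be read off from the roots. Let $\lambda_1,\dots,\lambda_d$ be the roots in the disc $|\lambda|<\beta^{-1/2}$, ordered by increasing modulus. Suppose that they are simple, with eigenvectors $\phi_1,\dots,\phi_d$. We say that the game is in \textit{general position} if any $n$ or fewer of the vectors $\pi_X\phi_j$ are linearly independent, and $\mathbb{X}$ does not lie in the complex span of fewer than $n$ of them.

\begin{cor}\label{cor:count}
Let Assumptions~\ref{as:noise} and \ref{as:roots} hold, and let the game be in general position. Then
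$$\rho=\begin{cases}1&\text{if } d\ge n \text{ and } |\lambda_n|<1,\\ |\lambda_{n+1}|&\text{if } d>n \text{ and } |\lambda_n|>1,\\ \infty&\text{otherwise.}\end{cases}$$
\end{cor}

\begin{proof}
We have $\mathbb{X}\subset\pi_X\mathbb{V}_1$ if and only if $\dim\mathbb{V}_1\ge n$. If $\dim\mathbb{V}_r\le n$, then $\mathbb{K}_r=\{0\}$ and $\mathbb{U}_r=\mathbb{V}_1$. Suppose that $\dim\mathbb{V}_r>n$. Any $n+1$ of the corresponding vectors $\pi_X\phi_j$ satisfy a linear relation in which every coefficient is nonzero. The complexification of $\mathbb{W}_r$ is $\Phi$-invariant and the roots are simple, so it contains each of these $\phi_j$. Hence $\mathbb{U}_r=\mathbb{V}_r$ and $\pi_X\mathbb{U}_r=\mathbb{R}^n$.
\end{proof}

The classical count \cite{BK80} asks for $n$ roots inside the unit disc. Corollary~\ref{cor:count} shows that $n+1$ roots inside the disc of radius $\beta^{-1/2}$ also suffice for stability, even if none of them is inside the unit disc. The moment threshold is then set by the spare root $\lambda_{n+1}$.

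\section{An Example}\label{se:ex}

We take any $N\ge1$ and $\beta\in(0,1)$, and consider identical DMs with scalar states,
$$x_{t+1}^i=x_t^i+u_t^i+w_t^i,\qquad y_t=\bar x_t+\xi_t,\qquad \bar x_t:=\frac1N\sum_ix_t^i.$$
All primitive random variables are independent standard Gaussians. Given $1<\lambda_1<\lambda_2<\beta^{-1/2}$, we choose the cost coefficients
$$R=1,\quad Q=\frac1\beta-\frac12,\quad K=1-\beta\lambda_1\lambda_2,\quad L=\lambda_1+\lambda_2+K-\frac2\beta-\frac12.$$
Then $M=1/\beta$, $S=2$, $F=-1/2$, and $\mathcal{A}=I/2$. The equations (\ref{eq:pf}) read $y_t=\bar x_t$ and
$$x_{t+1}^i=\tfrac12x_t^i+v_t^i,\quad v_t^i=-\tfrac K2y_t-\tfrac\beta2h_{t+1}^i,\quad h_t^i=\big(L-\tfrac K2\big)y_t+\tfrac\beta2h_{t+1}^i.$$
Deviations from the population average contribute the roots $1/2$ and $2/\beta$, each $N-1$ times. The averages contribute the zeros of
$$\lambda^2-\Big(\frac2\beta+\frac12+L-K\Big)\lambda+\frac{1-K}{\beta}=(\lambda-\lambda_1)(\lambda-\lambda_2).$$
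Both assumptions hold. We have $\mathbb{V}=\mathbb{V}_1\oplus\operatorname{span}\{\phi_1,\phi_2\}$, where $\mathbb{V}_1=\{\bar x=0,\ v=0,\ y=0,\ h=0\}$ and, with $\mathbf{1}:=(1,\dots,1)'$,
$$\pi_X\phi_j=\mathbf{1},\qquad \pi_v\phi_j=(\lambda_j-\tfrac12)\mathbf{1}.$$

Since $\delta_0=\eta_0\mathbf{1}/(2N+2)$, the subspace $\mathbb{X}$ is not contained in $\pi_X\mathbb{V}_1$. For $r<\lambda_2$, the map $\pi_X$ is injective on $\mathbb{V}_r$, so $\mathbb{U}_r=\mathbb{V}_1$. For $r=\lambda_2$, the subspace $\mathbb{K}_r$ is spanned by $\phi_1-\phi_2$, so $\mathbb{U}_r=\mathbb{V}$. Therefore
$$\rho=\lambda_2.$$
As $\lambda_2$ ranges over $(1,\beta^{-1/2})$, the threshold $p^*$ takes every value in $(0,1)$.

Admissible affine equilibria exist in this game. One is given by (\ref{eq:nom}) with $\Theta=0$ and with $\Xi$ the inverse of $\pi_X$ on $\mathbb{V}_{\lambda_1}$. It is affine in the state estimate, like those of \cite{AY24}. By Corollary~\ref{cor:gauss}, all admissible affine equilibria explode almost surely. By Theorem~\ref{thm:main}, stable nonlinear ones exist. For instance,
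$$\beta=\tfrac18,\quad Q=\tfrac{15}2,\quad K=\tfrac58,\quad L=-\tfrac{99}8$$
gives $\lambda_1=3/2$ and $\rho=2$. Bounded $p$-th moments are then attainable exactly for $p<1/2$, and merging is possible exactly at the rates $\theta>1/2$.

The example is robust. The subspaces $\mathbb{V}_1$ and $\operatorname{span}\{\phi_j\}$ belong to isolated groups of roots, so they vary continuously with the data. The computation of $\rho$ used only that $\pi_X$ is bijective on $\mathbb{V}_1\oplus\operatorname{span}\{\phi_j\}$ for $j=1,2$, and that $\delta_0$ is not almost surely in $\pi_X\mathbb{V}_1$. These are open conditions. Hence $1<\rho<\infty$ persists under all small changes of the coefficients and discount factors, including changes that make the DMs different from one another.

Finally, the equilibrium conditions say very little about observed play in this example. Take any joint strategy
$$u_t^i=-\tfrac12x_t^i+v_t^\circ(Y_{t-1})$$
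with a common term $v_t^\circ$ that has bounded second moments. The map $(\pi_X,\pi_v)$ is a bijection from $\mathbb{V}$ onto $\mathbb{R}^N\times\operatorname{span}\{\mathbf{1}\}$. Let $z_t^\circ$ be the preimage of $(E[X_t|\mathcal{F}_t],v_t^\circ\mathbf{1})$. By (\ref{eq:rev}), this is a plan, and it has bounded second moments because $\mathcal{A}$ is stable. By Theorem~\ref{thm:con}, for every $\epsilon>0$ some admissible SEBEU reproduces the play of this strategy at all times with probability at least $1-\epsilon$. This includes $v^\circ\equiv0$, under which the DMs disregard the environment variables entirely.

\section{Conclusion}

Under Assumptions~\ref{as:noise} and \ref{as:roots}, we characterized the discounted linear-quadratic games that have a stable admissible SEBEU. Bounded first moments are attainable only when bounded second moments are. Weaker forms of stability are attainable in a strictly larger class of games, where they require nonlinear strategies even with Gaussian primitives. For that class we found the exact moment threshold and the exact merging rate. Roots on the unit circle and environment noise without a density are not covered. We also do not know whether players could learn the stable nonlinear equilibria from data, given that the excursions which support them may never be observed.

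\appendix

\section{}

We prove Lemma~\ref{lem:br}, omitting the superscript $i$. Let $c_t$ denote the stage cost. Its cross terms are bounded in absolute value by $\frac12(|x_t|_Q^2+|u_t|_R^2)$ plus a constant multiple of $|y_t|^2$. Hence the cost is well defined in $(-\infty,\infty]$, and it is finite if and only if $\sum_t\beta^tE[|x_t|^2+|u_t|^2]<\infty$. Consider a strategy with finite cost, and put
$$A_F:=A+BF,\quad v_t:=u_t-Fx_t,\quad a_t:=Cy_t+w_t,\quad V_t:=|x_t|_M^2+2h_t'x_t.$$
We have $x_{t+1}=A_Fx_t+Bv_t+a_t$ and
$$M=Q+F'RF+\beta A_F'MA_F,\qquad RF+\beta B'MA_F=0,\qquad h_t=\Gamma y_t+\Lambda h_{t+1}.$$
Expanding with these identities gives
\begin{align*}
c_t+\beta V_{t+1}-V_t={}&|v_t-g_t|_S^2+2\beta(A_Fx_t+Bv_t)'Mw_t\\
&-|g_t|_S^2+\beta|a_t|_M^2+2\beta h_{t+1}'a_t.
\end{align*}
The second term on the right has zero mean, because $w_t$ is independent of $(x_t,v_t)$. The last three terms and $V_0$ do not depend on the strategy, and $\beta^tE[V_t]\to0$. Multiplying by $\beta^t$ and summing, we find that the cost equals a finite constant plus
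$$\sum_{t\ge0}\beta^tE|v_t-g_t|_S^2.$$
Here $v_t$ is a function of $(x_0,w_0,\dots,w_{t-1},Y_{t-1})$, while $g_t$ is a function of the exogenous process alone. Since $S\succ0$, each term is minimized exactly when
$$v_t=E[g_t|x_0,w_0,\dots,w_{t-1},Y_{t-1}]=E[g_t|Y_{t-1}].$$
This choice has finite cost because $\sqrt\beta A_F$ is stable. The lemma follows. \qed

\end{document}
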